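\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\CR}{\mathsf{cr}}

\begin{document}

\title[Collisions in graph neural networks]{On collisions in graph neural networks: a proof by linear dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalife and Basu proved that a Graph Neural Network (GNN) with piecewise polynomial activation, run for any prescribed number of iterations, confuses the roots of two non-isomorphic trees of depth two. Their proof bounds the number of values that the GNN can output. We give a much shorter proof of the same theorem, with arbitrary real weights and arbitrary polynomial regions, in which no values are counted or estimated. It rests on the fact that $d$ homogeneous linear equations in $d+1$ unknowns have a nonzero solution. We also give a short proof of their second result, that one neuron with a sigmoid or similar activation separates all such roots, using only the transcendence of $e$.
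\end{abstract}

\maketitle

\section{Introduction}

Graph Neural Networks (GNNs) are a standard tool for learning from relational data, such as molecules or social networks. A basic measure of what they can compute is their \emph{separation power}: which pairs of vertices can be given different embeddings? The surveys \cite{Gro21,KuL26} describe this subject and its links with logic.

The usual benchmark is color refinement. No GNN separates two vertices that color refinement leaves together, and GNNs attain this limit if the network may grow with the input graph \cite{MRF19,XHLJ19}. Grohe \cite{Gro21} asked whether a network of \emph{bounded} size can do the same. The lower bounds of Aamand et al.\ \cite{ACI22} give a negative answer for ReLU activations. Khalife and Basu \cite{KB23} gave a negative answer for every piecewise polynomial activation, already on trees of depth two (Theorem~\ref{thm:main} below).

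Their proof compares the number of trees with the number of possible outputs. The embedding of the root is a piecewise polynomial function of the degrees of its $m$ children. To count its values when the weights are real, they place its coefficients in a finitely generated subgroup of $\R$, control the degree and the number of generators through all compositions uniformly in $m$, and bound the number of values of such polynomials on a box of integers. More recently, Rosenbluth \cite{Ros26} showed, by tracking bit lengths and common denominators, that a GNN takes only polynomially many values on the graphs of a given order. This quantitative result covers many aggregation functions, but it is set over the rational numbers, so it does not give Theorem~\ref{thm:main} for real weights.

In this article we prove Theorem~\ref{thm:main} without counting outputs. We study a single branch of the tree, treat the states of the root as parameters, and use a linear dependence to exchange some branches for others. The size and the arithmetic nature of the weights and embeddings play no role, and the proof needs one short lemma. It does not yield a bound like that of \cite{Ros26}. On the other hand, it allows one of the two trees to be written down explicitly, and it adapts to mean aggregation, to which that polynomial bound does not apply (Remarks~\ref{rem:explicit} and~\ref{rem:general}).

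Several ingredients come from earlier work. The family of trees, and the use of the pigeonhole principle to pass to a single polynomial piece, are those of \cite{KB23}. Cancellation inside one linear region was used by Amir et al.\ \cite{AGA23} to show that summing a piecewise linear function is not injective on multisets. The higher degree form of this cancellation, two multisets with equal power sums, is the classical Prouhet--Tarry--Escott problem \cite{BI94}. Changing one side of a cut while preserving the messages that cross it is the cut-and-paste argument of communication complexity \cite{KN97}. What we add is that the cancellation can be bounded \emph{before} the states of the root are known, so that it survives the feedback from the root to its branches.

Khalife and Basu also showed, using the Lindemann--Weierstrass theorem, that a single neuron separates the roots of all trees of depth two for five common activations that are not piecewise polynomial (Theorem~\ref{thm:second}). We include a short proof of this as well. For arbitrary graphs, see \cite{AGA23,BKR24} for generic real weights, and \cite{KoL26} for rational weights under Schanuel's conjecture.

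Section~\ref{sec:statement} contains the definitions and statements, and Section~\ref{sec:overview} explains the ideas. The two proofs are in Sections~\ref{sec:collision} and~\ref{sec:other}.

\section{Formal statement of results}\label{sec:statement}

All graphs are finite, simple and undirected. Both theorems concern graphs whose vertices have the same color, so we give the definitions in that case. We write $N(v)$ for the set of neighbors of $v$, $[n]$ for $\{1,\ldots,n\}$, and $\{\{\cdots\}\}$ for a multiset.

\begin{definition}[Piecewise polynomial]
A map $F:\R^p\to\R^q$ is \emph{piecewise polynomial} if there are finitely many polynomial maps $P_1,\ldots,P_r:\R^p\to\R^q$, called its \emph{pieces}, such that $F(x)\in\{P_1(x),\ldots,P_r(x)\}$ for every $x$. As in \cite{KB23}, nothing is assumed about the region on which a piece is used.
\end{definition}

\begin{remark}\label{rem:closure}
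If $F$ has pieces $P_i$ and $G$ has pieces $Q_j$, then $F\circ G$ has pieces $P_i\circ Q_j$ and $(F,G)$ has pieces $(P_i,Q_j)$, whenever the dimensions match. In particular, a feedforward neural network with piecewise polynomial activation computes a piecewise polynomial map.
\end{remark}

\begin{definition}[Color refinement]
The colors of a vertex $v$ of a graph $G$ are
\[
\CR^0(G,v)=1,\qquad \CR^{t+1}(G,v)=\bigl(\CR^t(G,v),\{\{\CR^t(G,w):w\in N(v)\}\}\bigr).
\]
Thus $\CR^1$ records the degree of $v$, and $\CR^2$ records the multiset of degrees of its neighbors.
\end{definition}

\begin{definition}[Graph Neural Network]
A GNN is given by a function $\comb:\R^2\to\R$ computed by a feedforward neural network with real weights and activation $\sigma:\R\to\R$. The embeddings, or \emph{states}, of a vertex $v$ are
\[
\xi^0(G,v)=1,\qquad \xi^{t+1}(G,v)=\comb\Bigl(\xi^t(G,v),\sum_{w\in N(v)}\xi^t(G,w)\Bigr).
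\]
\end{definition}

The main theorem and its counterpart for other activations read as follows.

\begin{theorem}[{\cite[Theorem 3]{KB23}}]\label{thm:main}
Fix a GNN with piecewise polynomial activation and a number of iterations $I\in\mathbb N$. There are rooted trees $T$ and $T'$ of depth two, with roots $s$ and $s'$, such that
\begin{itemize}
\item $\CR^2(T,s)\neq\CR^2(T',s')$, and
\item $\xi^t(T,s)=\xi^t(T',s')$ for every $t\le I$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Theorem 4]{KB23}}]\label{thm:second}
Let $\sigma\in\{\exp,\mathrm{sigmoid},\cosh,\sinh,\tanh\}$ and $\comb(x,y)=\sigma(x+y)$. If $(T,s)$ and $(T',s')$ are non-isomorphic rooted trees of depth two, then $\xi^2(T,s)\neq\xi^2(T',s')$.
\end{theorem}

\section{Overview of the proofs}\label{sec:overview}

A \emph{$k$-branch} of a rooted tree consists of a child of the root, called its \emph{center}, and $k$ leaves attached to that child. For positive integers $\mu_1,\ldots,\mu_n$, let $T(\mu_1,\ldots,\mu_n)$ be the tree of depth two made of $\mu_k$ copies of the $k$-branch for each $k\in[n]$; see Figure~\ref{fig:tree}.

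\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill=black,inner sep=1.6pt}]
\node[v,label=above:$s$] (s) at (3.2,1.8) {};
\node[v] (a) at (0,0.8) {};
\node[v] (b) at (1.2,0.8) {};
\node[v] (c) at (3.6,0.8) {};
\node[v] (d) at (6.4,0.8) {};
\foreach \u in {a,b,c,d} {\draw (s) -- (\u);}
\foreach \u/\x in {a/0,b/1.2,c/3.2,c/4,d/5.8,d/6.4,d/7}
  {\draw (\u) -- (\x,0) node[v] {};}
\node at (0.6,-0.5) {$\mu_1=2$};
\node at (3.6,-0.5) {$\mu_2=1$};
\node at (6.4,-0.5) {$\mu_3=1$};
\end{tikzpicture}
\caption{The tree $T(2,1,1)$.}
\label{fig:tree}
\end{figure}

A branch learns about the rest of the tree only through the sequence $z$ of states of the root. The sequence of messages that a $k$-branch sends to the root is therefore $A(z,k)$, for one piecewise polynomial map $A$ that does not depend on the tree. Suppose, for example, that $A(z,\cdot)$ agrees with a quadratic polynomial at $k=1,2,3,4$. Then
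\[
3A(z,2)+A(z,4)=A(z,1)+3A(z,3),
\]
so we may trade the four branches on the left for the four on the right, and the root will not notice. Which trade works depends on $z$, and hence on the tree. However, a finite list of trades serves all $z$ (Lemma~\ref{lem:cancel}), and we start from a tree with enough branches to make any of them.

For Theorem~\ref{thm:second} we follow \cite{KB23} in reducing to the linear independence of the numbers $\sigma(1),\sigma(2),\ldots$ over $\Q$. These numbers are values of rational functions at $e$, and the functions are independent because each has a pole that its predecessors cannot cancel (Lemma~\ref{lem:independent}).

\section{Collision for piecewise polynomial activations}\label{sec:collision}

\begin{lemma}\label{lem:cancel}
Let $A:\R^p\times\R\to\R^q$ be piecewise polynomial. There are positive integers $n$ and $M$ such that, for every $z\in\R^p$, some nonzero $\lambda\in\Z^n$ satisfies
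\[
\sum_{k=1}^n\lambda_k\,A(z,k)=0\qquad\text{and}\qquad |\lambda_k|<M\ \text{ for all }k\in[n].
\]
\end{lemma}

\begin{proof}
Let $A$ have $r$ pieces, all of degree less than $d$, where $d\geq 1$, and put $n=rd+1$. For each set $K\subseteq[n]$ of size $d+1$, the system
\begin{equation}\label{eq:moments}
\sum_{k\in K}\lambda_k\,k^j=0\qquad(j=0,\ldots,d-1)
\end{equation}
has rational coefficients and more unknowns than equations. Fix a nonzero integer solution $\lambda^K$, and extend it by zero outside $K$. Choose $M$ larger than the absolute values of all entries of these finitely many vectors.

Now let $z$ be given. Since $n>rd$, there are a piece $P$ and a set $K\subseteq[n]$ of size $d+1$ such that $A(z,k)=P(z,k)$ for all $k\in K$. Each coordinate of $P(z,k)$ is a polynomial in $k$ of degree less than $d$, so $\lambda=\lambda^K$ works by \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
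For $z=(z_0,\ldots,z_I)\in\R^{I+1}$ and $k\in\R$, define $a_t=a_t(z,k)$ and $b_t=b_t(z,k)$ by $a_0=b_0=1$ and
\begin{equation}\label{eq:branch}
a_{t+1}=\comb(a_t,\;z_t+k\,b_t),\qquad b_{t+1}=\comb(b_t,\;a_t)\qquad(0\le t<I).
\end{equation}
The map $A=(a_0,\ldots,a_I)$ is piecewise polynomial in $(z,k)$ by Remark~\ref{rem:closure}. Take $n$ and $M$ from Lemma~\ref{lem:cancel}, and let $T=T(M,\ldots,M)$, with $n$ entries. From now on, set $z_t=\xi^t(T,s)$. Take the vector $\lambda$ that the lemma provides for this $z$, and let
\[
T'=T(M+\lambda_1,\ldots,M+\lambda_n).
\]
These multiplicities are positive because $|\lambda_k|<M$. The root has $M$ neighbors of degree $k+1$ in $T$, and $M+\lambda_k$ in $T'$. Since $\lambda\neq0$, we get $\CR^2(T,s)\ne\CR^2(T',s')$.

The second assertion is contained in the following statement, which we prove by induction on $t\le I$: \emph{in both trees, after $t$ iterations, the root has state $z_t$, and every $k$-branch has state $a_t(z,k)$ at its center and $b_t(z,k)$ at its leaves.}

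For $t=0$ all states are $1$. Assume the statement for some $t<I$. The center of a $k$-branch is adjacent to the root and to $k$ leaves, and a leaf is adjacent only to its center, so their next states are given by \eqref{eq:branch}. The two roots have the same state $z_t$, and by the choice of $\lambda$ they receive the same sum:
\[
\sum_{k=1}^n M\,a_t(z,k)=\sum_{k=1}^n(M+\lambda_k)\,a_t(z,k).
\]
Hence $\xi^{t+1}(T',s')=\xi^{t+1}(T,s)=z_{t+1}$.
\end{proof}

The next two remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}\label{rem:explicit}
In Lemma~\ref{lem:cancel} one can take any $n>rd$, and $M=n!$. Indeed, Lagrange interpolation shows that
\[
\lambda_k=\frac{(n-1)!}{\prod_{i\in K\setminus\{k\}}(k-i)}\qquad(k\in K)
\]
solves \eqref{eq:moments}. These numbers are integers because the denominator divides $(k-1)!\,(n-k)!$, which divides $(n-1)!$. So a single sequence of trees serves for all GNNs and all $I$: in Theorem~\ref{thm:main}, $T$ can be the tree with $n!$ copies of the $k$-branch for each $k\in[n]$, for every sufficiently large $n$.
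\end{remark}

\begin{remark}\label{rem:general}
The proof is unchanged if the states are vectors, or if $\comb$ depends on $t$. One can also give $\comb$ the mean and the coordinatewise maximum of the neighboring states, in addition to their sum. At a center these are $u(z_t+kb_t)$ and $\max(z_t,b_t)$, where $u=1/(k+1)$. So $A$ is piecewise polynomial in $(z,k,u)$, say with $r$ pieces of degree less than $d$. For fixed $z$, each piece is a linear combination of the $2d-1$ functions $(k+1)^j$ with $|j|<d$. Use these functions in \eqref{eq:moments}, with $|K|=2d$ and $n=r(2d-1)+1$. The two roots again receive the same sum. They have the same degree by the equation for $j=0$, so they receive the same mean. They receive the same maximum because every branch size in $[n]$ occurs in both trees.
\end{remark}

\section{Separation for exponential activations}\label{sec:other}

The only outside result we need is the following.

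\begin{theorem}[Hermite \cite{Her73}]\label{thm:hermite}
No nonzero polynomial with rational coefficients vanishes at $e$.
\end{theorem}

\begin{lemma}\label{lem:independent}
For each activation $\sigma$ of Theorem~\ref{thm:second}, the numbers $\sigma(1),\sigma(2),\ldots$ are linearly independent over $\Q$.
\end{lemma}

\begin{proof}
For $\exp$, $\cosh$, $\sinh$, the sigmoid and $\tanh$ we have $\sigma(x)=R(e^x)$, where $R(X)$ is respectively
\[
X,\qquad \frac{X+X^{-1}}2,\qquad \frac{X-X^{-1}}2,\qquad \frac{X}{X+1},\qquad \frac{X^2-1}{X^2+1}.
\]
Suppose that $\sum_{j=1}^Jc_j\sigma(j)=0$ with $c_j\in\Q$ and $c_J\ne0$. The function $\sum_{j=1}^J c_jR(X^j)\in\Q(X)$ vanishes at $e$, so it is identically zero by Theorem~\ref{thm:hermite}. In the first three cases this is impossible, since the last term has order $X^J$ as $X\to\infty$ and the others have lower order. In the other two cases it is impossible since the last term is the only one with a pole at $X=e^{\mathrm{i}\pi/J}$ (for the sigmoid) or at $X=e^{\mathrm{i}\pi/(2J)}$ (for $\tanh$).
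\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We have $\xi^1(T,v)=\sigma(1+\deg v)$, and therefore
\[
\xi^2(T,s)=\sigma\Bigl(\sum_{v\in N(s)\cup\{s\}}\sigma(1+\deg v)\Bigr).
\]
Each of the five activations is positive and injective on $(0,\infty)$, so $\xi^2(T,s)$ determines the inner sum. By Lemma~\ref{lem:independent}, this sum determines the multiset $\{\{\deg v:v\in N(s)\cup\{s\}\}\}$, whose size $1+\deg s$ determines $\deg s$. Removing one copy of $\deg s$ leaves the degrees of the children of $s$, and these determine the rooted tree up to isomorphism.
\end{proof}

\begin{thebibliography}{XHLJ19}

\bibitem[ACI+22]{ACI22}
A.~Aamand, J.~Y. Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner.
Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks.
In \emph{NeurIPS}, 2022. arXiv:2211.03232.

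\bibitem[AGA+23]{AGA23}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
In \emph{NeurIPS}, 2023. arXiv:2306.06529.

\bibitem[BI94]{BI94}
P.~Borwein and C.~Ingalls.
The Prouhet--Tarry--Escott problem revisited.
\emph{L'Enseignement Math\'ematique}, 40:3--27, 1994.

\bibitem[BKR24]{BKR24}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas.
On dimensionality of feature vectors in MPNNs.
In \emph{ICML}, 2024.

\bibitem[Gro21]{Gro21}
M.~Grohe.
The logic of graph neural networks.
In \emph{LICS}, 2021. arXiv:2104.14624.

\bibitem[Her73]{Her73}
C.~Hermite.
Sur la fonction exponentielle.
\emph{C. R. Acad. Sci. Paris}, 77, 1873.

\bibitem[KB23]{KB23}
S.~Khalife and A.~Basu.
On the power of graph neural networks and the role of the activation function.
arXiv:2307.04661, 2023.

\bibitem[KN97]{KN97}
E.~Kushilevitz and N.~Nisan.
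\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[KoL26]{KoL26}
D.~Kojelis and C.~Lutz.
Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture.
arXiv:2610.16993, 2026.

\bibitem[KuL26]{KuL26}
A.~Kuusisto and C.~Lutz.
Where modal logic meets machine learning: graph neural networks.
arXiv:2612.02011, 2026.

\bibitem[MRF+19]{MRF19}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: higher-order graph neural networks.
In \emph{AAAI}, 2019.

\bibitem[Ros26]{Ros26}
E.~Rosenbluth.
Lost in aggregation: on a fundamental expressivity limit of message-passing graph neural networks.
arXiv:2603.14846, 2026.

\bibitem[XHLJ19]{XHLJ19}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks?
In \emph{ICLR}, 2019.

\end{thebibliography}

\end{document}
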